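\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\stat}{\cC^{\mathtt{stat}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}

\title{On the Covariance--Sensitivity Relation in Evolution Strategies:\\
Dimension-Free Bounds for Symmetric Quasi-Convex Landscapes}
\author{Claude}
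\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the covariance of the winners of an Evolution Strategy reveals about a
landscape that need not have a Hessian. We consider $(1,\lambda)$-selection among standard
Gaussian offspring of a fixed parent, on any landscape that has convex sublevel sets, is
symmetric about the parent, and produces no ties. Suppose that selection removes a total
variance $\delta\le\lambda^{-2}$ from a subspace. We prove that redrawing all offspring in
that subspace changes the winner with probability
$O\big(\lambda\sqrt{\delta\log(e/\lambda^2\delta)}\big)$. The constant depends neither on
the landscape nor on any dimension, and for every $\lambda$ the bound has the optimal order
as $\delta\to0$. Consequently, for fixed population size, accuracy and confidence, $O(k^2)$
eigenvectors computed from $O(nk^2)$ winners in $\R^n$ predict selection almost as well as
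the best $k$ directions do. The proof rests on a stability estimate for the Gaussian measure
$\gamma$: all convex sets $A,B\subset\R^n$ satisfy
$\gamma\big(\frac{A+B}{2}\big)\ge\sqrt{\gamma(A)\gamma(B)}\,e^{c\gamma(A\triangle B)^2}$,
with an absolute constant $c>0$. This estimate also settles, with the optimal exponent, the
conjecture of De, Nadimpalli and Servedio that a direction of small convex influence is
almost irrelevant to a symmetric convex set.
\end{abstract}

\section{Introduction}
Evolution Strategies (ESs) see a landscape only through the ranking of Gaussian samples, and
they summarize what they have seen in the covariance of the selected points. This matrix has
long been interpreted through the Hessian of the objective \cite{Rudolph,HO}. Shir, Roslund
and Yehudayoff \cite{SRY} isolated the contribution of selection by fixing the parent at the
optimum and switching adaptation off. They proved that on a quadratic basin the covariance
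of the winners commutes with the Hessian, and concluded that an ES can identify the
\emph{sensitive directions} of its landscape. Shir and Yehudayoff \cite{SY} then showed that
this covariance becomes proportional to the inverse Hessian for large populations. Related
results for adaptive schemes on quadratic basins appear in \cite{Akimoto,GK}.

Two practical reasons for wanting the Hessian are to assess robustness to noise in the
decision variables and to reduce the dimension \cite{SY}. Both tasks remain meaningful when
the basin has kinks, or is far from quadratic on the scale of the mutations. Both require a
guarantee of the following kind: \emph{if selection leaves the variance in some directions
almost intact, then those directions hardly affect selection}.

For a single convex sublevel set this is a known difficulty. Vempala \cite{Vempala} used the
loss of variance to learn convex sets that depend on few directions, with bounds that
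deteriorate with the number of those directions. De, Nadimpalli and Servedio \cite{DNS}
studied the loss of variance under the name \emph{convex influence}. They conjectured that a
symmetric convex set with small influence in a direction is close to a cylinder in that
direction, uniformly in the dimension \cite[Conjecture 2]{DNS}. They noted that the natural
approaches lead to open stability questions for the Ehrhard--Borell inequality.
Dimension-free statements are known in Wasserstein distance, by work of Courtade and Fathi
\cite{CF} and of Eldan and Mikulincer \cite[Appendix B]{DNS}. These do not control a ranking.
A convex set may have Gaussian perimeter of order $n^{1/4}$ \cite{Nazarov}, so a very short
displacement can carry much of the mass across its boundary. The sparsification theorems of
\cite{DNOS,Nadimpalli} address a different question: they approximate a convex set in low
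dimension when a global parameter, such as the distance of its facets from the origin, is
bounded.

This study proves the guarantee \textbf{with no smoothness assumption and no dependence on
the dimension}. Assume that the landscape has convex sublevel sets, is symmetric about the
parent, and produces no ties. Let $\cC$ be the covariance of the best of $\lambda$ standard
Gaussian offspring. For a subspace $W$, let $\delta$ be the trace of $\Id-\cC$ on $W$. Our
main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:intro}
\Pr\{\text{redrawing the $W$-components changes the winner}\}
\le C\lambda\sqrt{\delta\log\frac{e}{\lambda^2\delta}}
\qquad(\delta\le\lambda^{-2}).
\end{equation}
The square root, the logarithm and the factor $\lambda$ are all necessary. The theorem also
covers partial, anisotropic noise. Without symmetry it holds for the covariance of the winner
conditioned on the value of the runner-up. On symmetric landscapes we deduce that the
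empirical covariance yields a subspace that competes with the best $k$-dimensional one, and
whose dimension is $O(k^2)$ for fixed $\lambda$ and accuracy. We also prove the conjecture of
\cite{DNS}, for subspaces of any dimension and with the optimal exponent $1/3$.

The main step is a stability estimate for the log-concavity of Gaussian measure on convex
sets (Theorem~\ref{thm:BM}). Known estimates in symmetric difference for the
Brunn--Minkowski and Pr\'ekopa--Leindler inequalities \cite{FMP,FHT} have constants that
depend on the dimension. We remove this dependence in the Gaussian case by writing the
measure as a mixture of Gaussians on planes, which gives the two sets their original masses.
The decomposition is a discrete-time form of Eldan's stochastic localization \cite{Eldan}.
The idea of steering that process to low rank while preserving constraints is taken from
Klartag \cite{Klartag} and from Eldan, Koehler and Zeitouni \cite{EKZ}. What makes it
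effective here is that our inequality is affine invariant, so it does not matter how narrow
the resulting Gaussians are. In the plane we combine mass transport \cite{McCann} with a
trace inequality, following the scheme of Figalli, Maggi and Pratelli \cite{FMP}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:form} expresses covariance and
sensitivity through sublevel sets and proves the elementary converse of
Eq.~\ref{eq:intro} for a single direction. Section~\ref{sec:analysis} proves the stability
estimate and the main theorem. Section~\ref{sec:learning} treats finitely many winners,
Section~\ref{sec:examples} shows that the rates are attained, and
Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Statistical Learning of Sensitive Directions}\label{sec:model}
Our \textit{research question} is the following:
\begin{quote}
Can the covariance of the winners certify that a set of directions hardly affects selection,
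on a landscape with no Hessian and in arbitrarily high dimension?
\end{quote}

\subsection{The Model and the Sensitivity of Selection}
Let $\gamma$ be the standard Gaussian measure on $\R^n$ and $\varphi$ its density. Throughout,
a \emph{landscape} is a Borel function $J:\R^n\to\R$, to be minimized, such that for every
$t\in\R$:
\begin{enumerate}
\item[(A1)] the set $\{J\le t\}$ is convex (quasi-convexity);
\item[(A2)] $\gamma\{J=t\}=0$ (no ties).
\end{enumerate}
It is \emph{symmetric} if $J(-x)=J(x)$. The quadratic basins of \cite{SRY} are symmetric
landscapes, and so is every strictly increasing function of a norm.

As in \cite{SRY}, the parent stays at the origin. Each generation draws $\lambda\ge2$
independent offspring $x_1,\dots,x_\lambda\sim\gamma$. The winning index is
$i_*=\arg\min_i J(x_i)$, the winner is $y=x_{i_*}$, and $\cC=\Cov(y)$. Any other fixed parent
and nonsingular mutation covariance reduce to this case by an affine change of variables,
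which preserves (A1) and (A2).

To measure sensitivity, fix a symmetric matrix $0\preceq\Sigma\preceq\Id$ and perturb a point
$x\sim\gamma$ to
\begin{equation}\label{eq:noise}
x'=(\Id-\Sigma)x+(2\Sigma-\Sigma^2)^{1/2}\xi ,
\end{equation}
where $\xi\sim\gamma$ is independent of $x$. Then $x'\sim\gamma$, and $(x,x')$ has the same
law as $(x',x)$. Perturb all offspring independently, let $i'_*=\arg\min_iJ(x_i')$, and
define the \emph{sensitivity}
\begin{equation}
\boxed{\ \cS(\Sigma)=\Pr\{i_*\ne i'_*\}.\ }
\end{equation}
When $\Sigma$ is the orthogonal projection $P_W$ onto a subspace $W$, Eq.~\ref{eq:noise}
redraws the $W$-component and keeps the rest. Hence
\[
\err(V):=\cS(P_{V^\perp})
\]
is the probability of naming the wrong winner when only the $V$-components are known and the
others are filled in at random.

\subsection{Probability Functions of the Winner}
Let $U(x)=\gamma\{z:J(z)\le J(x)\}$ be the \emph{rank} of $x$. By (A2), $U$ is uniform on
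$[0,1]$ under $\gamma$, and it almost surely orders the offspring as $J$ does. For $0<q<1$,
the set $K_q=\{U\le q\}$ is a sublevel set of $J$. It is thus convex, and $\gamma(K_q)=q$.
Put
\[
w(q)=\lambda(\lambda-1)(1-q)^{\lambda-2},\qquad\text{so that}\qquad
w\le\lambda^2,\quad\int_0^1w\,dq=\lambda,\quad\int_0^1q\,w\,dq=1 .
\]
The winner and the rank of the runner-up have the joint law
\begin{equation}\label{eq:joint}
w(q)\,\one_{K_q}(y)\,d\gamma(y)\,dq .
\end{equation}
In particular, the density of $y$ with respect to $\gamma$ is $f(x)=\int_{U(x)}^1w(q)\,dq$.

\textbf{Further notation.} For a convex set $K$ with $\gamma(K)>0$, we write $\gamma_K$ for
$\gamma$ conditioned on $K$, and $\Gamma_K$ for the covariance of $\gamma_K$. Convex sets have
null boundary, so we may take them open or closed as convenient. The symbols $C,c$ denote
positive absolute constants that may change between occurrences, and $\|\cdot\|_F$ is the
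Frobenius norm.

\section{Covariance and Sensitivity Formulation}\label{sec:form}
We use Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are
log-concave. It shows that for convex $K$ the function
\begin{equation}\label{eq:Psi}
\Psi_K(u)=\gamma(K-u)=e^{-|u|^2/2}\int_Ke^{\langle u,x\rangle}d\gamma(x)
\end{equation}
is log-concave. Differentiating twice gives the classical fact
\begin{equation}\label{eq:hess}
\Id-\Gamma_K=-\nabla^2\log\Psi_K(0)\succeq0 .
\end{equation}

By Eq.~\ref{eq:joint}, given that the runner-up has rank $q$, the winner has law
$\gamma_{K_q}$. The covariance of the winner given the value of the runner-up, averaged over
that value, is therefore
\begin{equation}\label{eq:pooled}
\boxed{\ \cC^\circ=\int_0^1q\,w(q)\,\Gamma_{K_q}\,dq\ \preceq\ \Id.\ }
\end{equation}
On a symmetric landscape every $\gamma_{K_q}$ is centered. \textbf{Hence $\cC^\circ=\cC$
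whenever $J$ is symmetric.} The sensitivity decomposes over the same sets.

\begin{lm}\label{lm:levels}
Let $\chi(q)=\Pr\{x\in K_q,\ x'\notin K_q\}$. On every landscape,
\[
\int_0^1w\chi\,dq\ \le\ \cS(\Sigma)\ \le\ 2\int_0^1w\chi\,dq .
\]
\end{lm}
\begin{proof}
Write $U_i=U(x_i)$ and $U_i'=U(x_i')$. If $i_*\neq i'_*$ and $\min_jU_j\le\min_jU'_j$, then
$i=i_*$ satisfies
\[
U_i\le\min_{j\ne i}U_j'<U_i' .
\]
For fixed $i$, the middle term is independent of $(U_i,U_i')$ and has density $w/\lambda$.
So this event has probability $\lambda^{-1}\int w\chi$. Summing over $i$, and exchanging the
two populations to cover the case $\min_jU_j>\min_jU'_j$, gives the upper bound.

With respect to the law of $(x,x')$, the pairs $(x_{i_*},x'_{i_*})$ and
$(x_{i'_*},x'_{i'_*})$ have densities $f(x)$ and $f(x')$. They coincide when $i_*=i'_*$. Thus
$\cS(\Sigma)$ is at least their total variation distance, which is
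$\E(f(x)-f(x'))_+=\int w\chi$.
\end{proof}

The next theorem is the elementary half of the relation: a direction that loses variance is
sensitive.

\begin{thm}\label{thm:easy}
Let $J$ be a symmetric landscape, $\cD=\Id-\cC$, $R=\Id-\Sigma$ and $p=\cS(\Sigma)$. Then
\[
\|\cD-R\cD R\|_F\le8p\log(e\lambda/p).
\]
In particular $\|\cD\|_F\le8\log(e\lambda)$, and for a unit vector $v$ and $p=\cS(vv^T)$ we
have $1-v^T\cC v\le8p\log(e\lambda/p)$.
\end{thm}
\begin{proof}
The vectors $x_i-Rx_i'$ are centered, have covariance $\Id-R^2$, and are independent of the
perturbed population. Hence $\E x_{i'_*}x_{i'_*}^T=R\cC R+\Id-R^2=\Id-R\cD R$, and
\[
\cD-R\cD R=\E\big[x_{i'_*}x_{i'_*}^T-x_{i_*}x_{i_*}^T\big].
\]
Let $H$ be symmetric with $\|H\|_F=1$, and let $Y=\max_i|x_i^THx_i-\tr H|$. A standard normal
variable $g$ satisfies $\E e^{t(g^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. Diagonalizing $H$, we
get $\E e^{Y/4}\le2e^{1/8}\lambda\le e\lambda$. Jensen's inequality, conditionally on
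$\{i_*\ne i'_*\}$, now gives
\[
\tr\big(H(\cD-R\cD R)\big)\le2\,\E\big[Y\one_{\{i_*\ne i'_*\}}\big]\le8p\log(e\lambda/p).
\]
Maximize over $H$. The two special cases are $\Sigma=\Id$ and $\Sigma=vv^T$.
\end{proof}

\section{Dimension-Free Analysis}\label{sec:analysis}
We turn to the other half. We first reduce the geometry to two dimensions, then solve the
planar problem, and finally return to the winners.

\subsection{Decomposition into Planar Gaussians}
For a measure $\G$ we write $\G(\phi)=\int\phi\,d\G$.

\begin{lm}\label{lm:planes}
Let $\phi_1,\phi_2$ be bounded Borel functions on $\R^n$ and let $\eta>0$. There is a random
Gaussian measure $\G$, whose covariance has rank at most two, such that $\E\G=\gamma$ and
\[
\E\,|\G(\phi_i)-\gamma(\phi_i)|\le\eta,\qquad i=1,2 .
\]
\end{lm}
\begin{proof}
Assume $n\ge3$, since otherwise $\G=\gamma$ works. If $\E\G=\gamma$, then
$\E|\G(\phi)|\le\|\phi\|_{L^1(\gamma)}$ for every $\phi$. By approximation we may therefore
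assume that each $\phi_i$ is smooth, with gradient and Hessian bounded in norm by some $L$.

Fix $h\in(0,1)$. We construct Gaussians $\G_j=\cN(m_j,T_j)$, starting from $\G_0=\gamma$.
Suppose that the third largest eigenvalue of $T_j$ is at least $h$. In the span of three
leading eigenvectors choose, in a Borel way, a unit vector $v$ orthogonal to both
$\G_j(\nabla\phi_1)$ and $\G_j(\nabla\phi_2)$. With a fresh standard normal variable $g$, set
\[
m_{j+1}=m_j+\sqrt h\,g\,v,\qquad T_{j+1}=T_j-h\,vv^T\succeq0 .
\]
Averaging $\G_{j+1}$ over $g$ returns $\G_j$, so $(\G_j)$ is a martingale. Conditionally on
the past, let $u(t)=\int\phi_i\,d\cN(m_j+tv,T_{j+1})$. Then $|u''|\le L$, and
$\E u'(\sqrt hg)=\langle v,\G_j(\nabla\phi_i)\rangle=0$. Two applications of the Gaussian
Poincar\'e inequality give
\[
\Var u(\sqrt hg)\le h\,\E u'(\sqrt hg)^2=h\Var u'(\sqrt hg)\le h^2L^2 .
\]
Each step lowers $\tr T_j$ by $h$, so the construction stops after at most $n/h$ steps.

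Let $\cN(m,T)$ be the measure at that time. Write $T=T'+T''$, where $T'\succeq0$ has rank at
most two and $0\preceq T''\preceq h\Id$. Draw $\zeta\sim\cN(0,T'')$ and put
$\G=\cN(m+\zeta,T')$. This is one more martingale step, and by the Poincar\'e inequality it
adds variance at most $hL^2$ to the integral of $\phi_i$. Thus $\E\G=\gamma$, and by
orthogonality of martingale increments
\[
\E\big(\G(\phi_i)-\gamma(\phi_i)\big)^2\le(n+1)hL^2 .
\]
Choose $h$ small enough.
\end{proof}

\subsection{Stability of Gaussian Log-Concavity}

\begin{lm}\label{lm:planar}
Let $A,B,M\subset\R^2$ be convex sets with $\frac{A+B}2\subset M$. Then
\[
\gamma(M)\ge\sqrt{\gamma(A)\gamma(B)}\;e^{c\,\gamma(A\triangle B)^2}.
\]
\end{lm}
\begin{proof}
Write $a,b,m$ for the measures of $A,B,M$. We may assume that $a,b>0$ and that the three sets
are open. Let $\delta=\log(m/\sqrt{ab})$, which is nonnegative by Pr\'ekopa's theorem. We
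must show that $\gamma(A\triangle B)\le C\sqrt\delta$, and we may assume $\delta\le1/20$. Now
\[
\gamma(A\triangle B)\le\gamma(A\triangle M)+\gamma(B\triangle M)
=2m-a-b+2\gamma(A\setminus M)+2\gamma(B\setminus M),
\]
and $2m-a-b\le2m(1-e^{-\delta})\le2\delta$. Since $A$ and $B$ play the same role, it suffices
to prove
\begin{equation}\label{eq:goal}
\gamma(A\setminus M)\le C\sqrt\delta .
\end{equation}
We may assume $M\ne\R^2$. Write $\E_M$ for expectation under $\gamma_M$.

\emph{Step 1: the transport from $A$ to $B$ is small in Sobolev norm.}
By Brenier's theorem \cite[Theorem 2.12]{Villani}, there is a lower semicontinuous convex
function $u$ such that $\nabla u$ pushes $\gamma_A$ to $\gamma_B$. Moreover, there is a Borel
set $\Omega\subset A$ of full $\gamma_A$-measure on which $\nabla u$ exists, is injective, and
takes values in $B$.

We parametrize this transport by midpoints. For $z\in\R^2$ let $x(z)$ be the minimizer of
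$u(x)+\frac12|x-2z|^2$, and put $X(z)=z-x(z)$. Then $X(z)$ is characterized by
$z+X(z)\in\partial u(z-X(z))$. Monotonicity of $\partial u$ gives
$|z-z'|^2-|X(z)-X(z')|^2\ge0$, so $X$ is $1$-Lipschitz. The proximal map $z\mapsto x(z)$ is a
gradient \cite{Moreau}. Hence $DX$ is almost everywhere symmetric, with eigenvalues in
$[-1,1]$.

Let $\rho$ be the law of $\frac12(x+\nabla u(x))$ for $x\sim\gamma_A$. It is carried by the
Borel set $Z=\{z:x(z)\in\Omega\}\subset M$. The Lipschitz maps $z-X(z)$ and $z+X(z)$ are
injective on $Z$ and push $\rho$ to $\gamma_A$ and $\gamma_B$. By the area formula, $\rho$ has
a density $p$ that satisfies, almost everywhere on $Z$,
\begin{equation}\label{eq:MA}
p(z)=\frac{\varphi(z-X)}a\det(\Id-DX)=\frac{\varphi(z+X)}b\det(\Id+DX).
\end{equation}
Put $Q=|X|^2+\|DX\|_F^2$. We take the geometric mean of the two expressions, using
$\varphi(z-X)\varphi(z+X)=\varphi(z)^2e^{-|X|^2}$ and $\det(\Id-(DX)^2)\le e^{-\|DX\|_F^2}$.
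This gives
\begin{equation}\label{eq:dom}
d\rho\le e^{\delta}e^{-Q/2}\,d\gamma_M .
\end{equation}
Integrating, $\E_M(1-e^{-Q/2})\le1-e^{-\delta}\le\delta$, and so $\E_M\min(Q,1)\le3\delta$.
The $1$-Lipschitz function $g=\min(|X|,1)$ therefore satisfies
\begin{equation}\label{eq:sob}
\E_Mg^2\le3\delta,\qquad\E_M|\nabla g|^2\le3\delta,\qquad\gamma_M\{|X|\ge1\}\le3\delta .
\end{equation}

\emph{Step 2: few points are moved out of $M$.}
Let $z_0\in M$ be the mean of $\gamma_M$, and let $r$ be its distance to the complement of
$M$. By Eq.~\ref{eq:hess}, $\E_M|z-z_0|^2\le2$. Let
$F(z)=\inf\{t>0:z_0+(z-z_0)/t\in M\}$ be the gauge of $M$ about $z_0$. Then $M=\{F<1\}$, the
function $F$ is $(1/r)$-Lipschitz, and $\langle z-z_0,\nabla F\rangle=F$ almost everywhere.
If $z\in M$ and $z-X(z)\notin M$, then either $|X(z)|\ge1$ or $z$ lies in
\[
E=\{z\in M:\ g(z)\ge r(1-F(z))\}.
\]
So Eqs.~\ref{eq:dom} and \ref{eq:sob} give
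\begin{equation}\label{eq:exit}
\gamma(A\setminus M)=a\,\rho\{z-X(z)\notin M\}\le a\,e^\delta\big(3\delta+\gamma_M(E)\big).
\end{equation}

Consider $\psi=\min\big(g,\,r(1-F)_+\big)$. It is bounded and Lipschitz on $\R^2$, and it
vanishes outside $M$. Almost everywhere, its gradient is $-r\nabla F$ on $E$ and $\nabla g$ on
$M\setminus E$. Gaussian integration by parts reads
\[
\int\langle z-z_0,\nabla\psi\rangle\,d\gamma=\int\psi\,\big(\langle z,z-z_0\rangle-2\big)\,d\gamma .
\]
Since $0\le\psi\le g$ and $\langle z,z-z_0\rangle\ge-|z_0||z-z_0|$, it follows that
\[
r\,\E_M[F\one_E]\le\E_M\big[|z-z_0||\nabla g|\big]+\E_M\big[g\,(2+|z_0||z-z_0|)\big].
\]
On $E$ we have $1\le F+g/r$. By the Cauchy--Schwarz inequality and Eq.~\ref{eq:sob},
\begin{equation}\label{eq:layer}
\gamma_M(E)\le C\,\frac{1+|z_0|}r\sqrt\delta .
\end{equation}

\emph{Step 3: the prefactor is bounded.}
Let $O$ be the disc of radius $3$ about $z_0$, so that $\gamma_M(O)\ge7/9$. Take a supporting
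line of $M$ at distance $r$ from $z_0$. Under $\gamma_M$ the distance to this line has mean
$r$, so it is at most $4r$ with probability at least $3/4$. Thus at least half of $\gamma_M$
lies in a subset of $O$ of area at most $24r$, and
\[
m\le8r\exp\big(-\tfrac12(|z_0|-3)_+^2\big).
\]
Next let $Z'=Z\cap O\cap\{|X|<1\}$. By Eqs.~\ref{eq:dom} and \ref{eq:sob},
$\rho(Z')\ge1-e^\delta(2/9+3\delta)\ge1/2$. On $Z'$, Eq.~\ref{eq:MA} gives
$a\,p(z)\le4e^{|z|}\varphi(z)\le4e^{|z_0|+3}\varphi(z)$. Integrating over $Z'\subset M$ yields
$a\le8e^{|z_0|+3}m$. The two bounds together give
\[
\frac{a(1+|z_0|)}r\le64\,(1+|z_0|)\exp\big(|z_0|+3-\tfrac12(|z_0|-3)_+^2\big)\le C .
\]
With Eqs.~\ref{eq:exit} and \ref{eq:layer}, this proves Eq.~\ref{eq:goal}.
\end{proof}

\begin{thm}\label{thm:BM}
There is an absolute constant $c>0$ such that, for every $n$ and all convex sets
$A,B\subset\R^n$,
\begin{equation}
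\boxed{\ \gamma\Big(\frac{A+B}2\Big)\ \ge\ \sqrt{\gamma(A)\gamma(B)}\;e^{c\,\gamma(A\triangle B)^2}.\ }
\end{equation}
\end{thm}
\begin{proof}
Let $M$ be the closure of $\frac{A+B}2$, and replace $A,B$ by their closures. Apply
Lemma~\ref{lm:planes} to $\one_A$ and $\one_B$. Every realization of $\G$ is the image of the
standard Gaussian measure on $\R^2$ under an affine map. Affine preimages preserve convexity
and the inclusion $\frac{A+B}2\subset M$. Hence Lemma~\ref{lm:planar} gives
\[
\G(M)\ge\sqrt{\G(A)\G(B)}\;e^{c\,\G(A\triangle B)^2}.
\]
For numbers in $[0,1]$ we have $|\sqrt{a'b'}-\sqrt{ab}|\le\sqrt{|a'-a|+|b'-b|}$. Taking
expectations,
\[
\gamma(M)\ge\sqrt{\gamma(A)\gamma(B)}\;\E e^{c\,\G(A\triangle B)^2}-e^c\sqrt{2\eta}.
\]
Apply Jensen's inequality with $\E\G(A\triangle B)=\gamma(A\triangle B)$, and let $\eta\to0$.
\end{proof}

When $\gamma(A)=\gamma(B)$, log-concavity and the Ehrhard--Borell inequality give the same
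lower bound on $\gamma(\frac{A+B}2)$. For convex sets of equal measure, Theorem~\ref{thm:BM}
is thus a dimension-free stability estimate for the midpoint form of both.

\subsection{Derivation of the Sensitivity Bound}
We begin with a single convex set. This corresponds to selecting all offspring below a fixed
threshold, and it needs no symmetry.

\begin{thm}\label{thm:set}
Let $K\subset\R^n$ be convex with $\gamma(K)>0$, let $0\preceq\Sigma\preceq\Id$, and let
$(x,x')$ be as in Eq.~\ref{eq:noise}. Then
\[
\Pr\{\one_K(x)\ne\one_K(x')\}\le C\sqrt{\tr\big(\Sigma(\Id-\Gamma_K)\big)} .
\]
\end{thm}
\begin{proof}
Theorem~\ref{thm:BM}, applied to $K-u$ and $K+u$, gives
\begin{equation}\label{eq:shift}
\gamma\big((K-u)\triangle(K+u)\big)\le C\sqrt{\Delta(u)},\qquad
\Delta(u)=\log\frac{\Psi_K(0)}{\sqrt{\Psi_K(u)\Psi_K(-u)}} .
\end{equation}
By Eq.~\ref{eq:hess}, $\Delta(u)=\frac12u^T(\Id-\Gamma_K)u+o(|u|^2)$ as $u\to0$. By
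Eq.~\ref{eq:Psi} and the Cauchy--Schwarz inequality, $\Delta(u)\le|u|^2/2$ for all $u$.

We pass from translations to noise by the rotation argument of Maurey and Pisier
\cite{Pisier}. Let $0\preceq\Theta\preceq\frac\pi2\Id$ satisfy $\cos\Theta=\Id-\Sigma$. Then
$\Theta^2\preceq\frac{\pi^2}4\Sigma$. The Gaussian process
$x_t=\cos(t\Theta)x+\sin(t\Theta)\xi$ is stationary, with $x_0=x$ and $x_1=x'$. Cut $[0,1]$
into intervals of length $2s$, where $1/(2s)$ is an integer. The density of $\cos(s\Theta)x$
is at most $\varphi/\det\cos(s\Theta)$. Conditioning on $\xi$ and using Eq.~\ref{eq:shift},
\[
\Pr\{\one_K(x)\ne\one_K(x')\}\le\frac1{2s}\Pr\{\one_K(x_{-s})\ne\one_K(x_s)\}
\le\frac{C\,\E\sqrt{\Delta(\sin(s\Theta)\xi)}}{s\,\det\cos(s\Theta)} .
\]
As $s\to0$, dominated convergence shows that the right side tends to a constant multiple of
$\E\sqrt{\xi^T\Theta(\Id-\Gamma_K)\Theta\xi}$. This is at most
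$\sqrt{\tr(\Theta^2(\Id-\Gamma_K))}\le\frac\pi2\sqrt{\tr(\Sigma(\Id-\Gamma_K))}$.
\end{proof}

For a symmetric convex set $K$ and a unit vector $v$, the convex influence of \cite{DNS} is
\[
\mathbf{Inf}_v[K]=\frac1{\sqrt2}\int_K\big(1-\langle v,x\rangle^2\big)\,d\gamma(x).
\]
Their Conjecture 2 is the case $\dim W=1$ of the next statement, with an unspecified function
tending to zero in place of $C\varepsilon^{1/3}$.

\begin{crl}\label{crl:DNS}
Let $K\subset\R^n$ be symmetric and convex. Let $v_1,\dots,v_d$ be an orthonormal basis of a
subspace $W$, and suppose that $\sum_j\mathbf{Inf}_{v_j}[K]\le\varepsilon$. Then there is a
symmetric convex set $L$, possibly empty, which is invariant under translations by $W$ and
satisfies
\[
\gamma(K\triangle L)\le C\min\Big\{\varepsilon^{1/3},\ \sqrt{\varepsilon/\gamma(K)}\Big\}.
\]
\end{crl}
\begin{proof}
We may assume that $K$ is closed and that $q=\gamma(K)>0$. By symmetry,
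$\tr(P_W(\Id-\Gamma_K))\le\sqrt2\,\varepsilon/q$. The function
$g(x)=\Pr_\xi\{P_{W^\perp}x+P_W\xi\in K\}$ is even, $W$-invariant, and log-concave by
Pr\'ekopa's theorem. Put $L=\{g\ge1/2\}$. With $\Sigma=P_W$,
\[
\gamma(K\triangle L)=\E\min(g,1-g)\le2\,\E\,g(1-g)=\Pr\{\one_K(x)\ne\one_K(x')\}.
\]
The right side is at most $2q$, and it is at most $C\sqrt{\varepsilon/q}$ by
Theorem~\ref{thm:set}. The smaller of these is at most $C\varepsilon^{1/3}$.
\end{proof}

We can now prove the main result. Define the nondecreasing function
\[
\Lambda(s)=\sqrt{s\log(e/s)}\quad(0<s\le1),\qquad\Lambda(0)=0,\qquad\Lambda(s)=1\quad(s>1).
\]

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every $n$, every $\lambda\ge2$, every $J$
satisfying (A1) and (A2), and every $0\preceq\Sigma\preceq\Id$,
\begin{equation}
\boxed{\ \cS(\Sigma)\ \le\ C\,\Lambda\Big(\lambda^2\tr\big(\Sigma(\Id-\cC^\circ)\big)\Big).\ }
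\end{equation}
If $J$ is symmetric, then $\cC^\circ$ is the covariance $\cC$ of the winner.
\end{thm}
\begin{proof}
Let $\delta_q=\tr(\Sigma(\Id-\Gamma_{K_q}))$. By Eq.~\ref{eq:pooled}, the argument of
$\Lambda$ is $s=\lambda^2\int q\,w\,\delta_q\,dq$. By Theorem~\ref{thm:set},
$\chi(q)\le\min(q,C\sqrt{\delta_q})$. If $s=0$, then $\chi=0$ almost everywhere and
Lemma~\ref{lm:levels} gives $\cS(\Sigma)=0$. If $s>1$, there is nothing to prove. Otherwise,
for any $0<q_0\le1/\lambda$, Lemma~\ref{lm:levels} gives
\begin{equation}\label{eq:split}
\cS(\Sigma)\le\lambda^2q_0^2+C\int_{q_0}^1w\sqrt{\delta_q}\,dq .
\end{equation}
Splitting the range at $1/\lambda$ shows that
$\int_{q_0}^1(w/q)\,dq\le\lambda^2\log\frac e{\lambda q_0}$. By the Cauchy--Schwarz
inequality, the integral in Eq.~\ref{eq:split} is then at most
$\big(s\log\frac e{\lambda q_0}\big)^{1/2}$. Take $q_0=s/\lambda$.
\end{proof}

Without symmetry, $\cC^\circ$ is a conditional covariance and is less convenient to estimate.
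At the price of a smaller exponent, the difference of the two best offspring can be used
instead.

\begin{crl}\label{crl:two}
Let $J$ satisfy (A1) and (A2), and let $\lambda\ge3$. Let $y,y_2$ be the two best offspring,
and put $\cC^{(2)}=\frac12\E(y-y_2)(y-y_2)^T$. For every $0\preceq\Sigma\preceq\Id$,
\[
\cS(\Sigma)\le C\Big(\lambda^2\tr\big(\Sigma(\Id-\cC^{(2)})\big)\Big)^{2/5}.
\]
\end{crl}
\begin{proof}
Given that the third best offspring has rank $q$, the best two, listed in random order, are
independent samples from $\gamma_{K_q}$. That rank has density
$\frac12\lambda(\lambda-1)(\lambda-2)q^2(1-q)^{\lambda-3}\ge\frac\lambda6q^2w(q)$. Hence
\[
s:=\lambda^2\tr\big(\Sigma(\Id-\cC^{(2)})\big)\ge\frac{\lambda^3}6\int_0^1q^2w\,\delta_q\,dq .
\]
As before, we may assume $0<s\le1$. Since $\int_{q_0}^1(w/q^2)\,dq\le\lambda^2/q_0$, the
integral in Eq.~\ref{eq:split} is at most $\sqrt{6s/(\lambda q_0)}$. Take
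$q_0=s^{1/5}/\lambda$.
\end{proof}

\section{Learning the Sensitive Subspace}\label{sec:learning}
We add one thresholding step to the sampling procedure of \cite{SRY}.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1:} sensitive directions from winners (parameters $N$ and $\tau$).
\begin{enumerate}
\item Run $N$ independent generations and record the winners $y^{(1)},\dots,y^{(N)}$.
\item Form $\stat=\frac1N\sum_{t}y^{(t)}(y^{(t)})^T$.
\item Return the span $\widehat V$ of the eigenvectors of $\stat$ with eigenvalue at most
$1-2\tau$.
\end{enumerate}
\end{minipage}}
\end{center}

The next theorem does not assume that the landscape depends on few directions, or that $\cC$
has a spectral gap.

\begin{thm}\label{thm:learn}
There are absolute constants $c,C>0$ with the following property. Let $J$ be a symmetric
landscape, let $k\ge1$ and $\varepsilon,\beta\in(0,1/2)$, and set
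\[
\tau=\frac{c\,\varepsilon^2}{\lambda^2k\log(1/\varepsilon)},\qquad
N\ge\frac{C\,(n+\log(1/\beta))}{\tau^2}.
\]
With probability at least $1-\beta$, Algorithm 1 returns a subspace with
\[
\dim\widehat V\le\frac{64\log^2(e\lambda)}{\tau^2}\qquad\text{and}\qquad
\err(\widehat V)\le\inf_{\dim V\le k}\err(V)+\varepsilon .
\]
\end{thm}
\begin{proof}
Each $\Psi_{K_q}$ is even and log-concave, so it is largest at the origin. By
Eqs.~\ref{eq:joint} and \ref{eq:Psi}, $\E e^{\langle u,y\rangle}\le e^{|u|^2/2}$ for all $u$.
For independent copies of such a vector, the standard covariance estimate
\cite[Remark 5.40]{Vershynin} bounds $\|\stat-\cC\|_{\mathrm{op}}$ by $C(\sqrt\alpha+\alpha)$
with probability at least $1-\beta$, where $\alpha=(n+\log(1/\beta))/N$. We may thus assume
that $\|\stat-\cC\|_{\mathrm{op}}\le\tau$.

Let $\cD=\Id-\cC$. Unit vectors $v\in\widehat V$ satisfy $v^T\cD v\ge\tau$, and unit vectors
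$v\perp\widehat V$ satisfy $v^T\cD v\le3\tau$. The first fact gives
$\tau^2\dim\widehat V\le\|\cD\|_F^2$, so the dimension bound follows from
Theorem~\ref{thm:easy}.

Fix $V$ with $\dim V\le k$. Decompose $\widehat V^\perp$ orthogonally as $W_1\oplus W_2$, with
$W_2=(V+\widehat V)^\perp$. Then $\dim W_1\le k$. Redrawing the two components one after the
other shows that
\[
\err(\widehat V)\le\cS(P_{W_1})+\cS(P_{W_2}).
\]
By Theorem~\ref{thm:main}, $\cS(P_{W_1})\le C\Lambda(3\lambda^2k\tau)$, which is at most
$\varepsilon$ when $c$ is small enough. For any subspace $W$ and $\Sigma=P_W$, the indices
$i_*$ and $i'_*$ are independent and identically distributed given the
$W^\perp$-components. Hence
\[
1-\cS(P_W)=\sum_{i=1}^\lambda\E\Big[\Pr\{i_*=i\mid P_{W^\perp}x_1,\dots,P_{W^\perp}x_\lambda\}^2\Big].
\]
By Jensen's inequality, $\cS(P_W)$ is nondecreasing in $W$. Since $W_2\subset V^\perp$, we get
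$\cS(P_{W_2})\le\err(V)$.
\end{proof}

\section{Study of Extremal Examples}\label{sec:examples}
We test the bounds on two explicit planar families, which can be analyzed without
simulation. Points are written $x=(x_1,x_2)$, and the tested direction is $v=(0,1)$.

\subsection{A Tilted Strip}
\begin{prp}
The exponent $1/3$ in Corollary~\ref{crl:DNS} cannot be increased.
\end{prp}
\begin{proof}
Let $K=\{|x_1+\theta x_2|\le\theta\}$ with $0<\theta<1$. The matrix $\Id-\Gamma_K$ is at most
the projection onto the normal of the strip, and $\gamma(K)\le\theta$. So
$\mathbf{Inf}_v[K]\le\theta^3$. For $|x_1|\le\theta$, the conditional probability of $K$ given
$x_1$ lies between $0.4$ and $0.7$. Every measurable set that depends on $x_1$ alone therefore
differs from $K$ on a set of measure at least $c\theta$.
\end{proof}

\subsection{A Twisted Valley}
In the second family the tilt varies with the level, so that many scales of $q$ contribute
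equally.

\begin{prp}
There is an absolute constant $c>0$ such that, for every $\lambda\ge2$, there are symmetric
landscapes on $\R^2$ for which $\delta=1-v^T\cC v$ is positive and arbitrarily small, and
$\cS(vv^T)\ge c\,\Lambda(\lambda^2\delta)$.
\end{prp}
\begin{proof}
Let $\kappa>0$ be small in terms of $\lambda$. Put
\[
R=\log(1/\kappa),\qquad t_0=\sqrt{2\kappa R},\qquad\theta(t)=\frac\kappa{\max(t,t_0)} .
\]
The function $\theta$ is $\frac1{2R}$-Lipschitz. For $|x_2|\le R$, the map
$t\mapsto t-|x_1+\theta(t)x_2|$ is thus strictly increasing on $[0,\infty)$ and has a unique
zero $T(x)$. Define $J=\arctan T$ for $|x_2|\le R$, and $J=2+|x_2|$ elsewhere. The nonempty
sublevel sets of $J$ are the parallelograms
\[
M_t=\{|x_1+\theta(t)x_2|\le t,\ |x_2|\le R\}
\]
and the strips $\{|x_2|\le R'\}$ with $R'\ge R$. Its level sets are null, so $J$ is a
symmetric landscape. The measure $q=\gamma(M_t)$ satisfies $q\le t$ for all $t$, and
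$q\ge c_1t$ for $t\le1$, with an absolute constant $c_1\in(0,1)$.

Under $\gamma_{M_t}$, writing $\theta=\theta(t)$, the density of $x_2$ is proportional to
\[
\one_{\{|x_2|\le R\}}\,e^{-(1+\theta^2)x_2^2/2}\int_{-t}^te^{-u^2/2}\cosh(u\theta x_2)\,du .
\]
The integral increases with $|x_2|$, so dropping it can only lower the variance. That variance
is therefore at least $1-\theta^2-CRe^{-R^2/2}\ge1-\theta^2-\kappa^2$. On the strips it is at
least $1-\kappa^2$. By Eq.~\ref{eq:pooled},
\[
\delta\le\kappa^2+\lambda^2\kappa^2\int_0^1\frac{q\,dq}{\max(q,t_0)^2}\le C\lambda^2\kappa^2R,
\qquad\text{and hence}\qquad\Lambda(\lambda^2\delta)\le C\lambda^2\kappa R .
\]

Now let $t_0\le q\le c_1/\lambda$. The corresponding $t$ satisfies
$t_0\le t\le q/c_1\le1/\lambda$, and $\theta=\kappa/t\le t$. Consider the event
\[
x_2\in[-1,0],\qquad x_2'\in[1,2],\qquad x_1+\theta x_2\in(t-\theta,t].
\]
It has probability at least $c\theta$, and it implies $x\in M_t$ and $x'\notin M_t$. So
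$\chi(q)\ge c\kappa/q$. Also $w(q)\ge c\lambda^2$ on this range. For small $\kappa$,
Lemma~\ref{lm:levels} gives
\[
\cS(vv^T)\ge c\lambda^2\kappa\log\frac{c_1}{\lambda t_0}\ge c\lambda^2\kappa R
\ge c\,\Lambda(\lambda^2\delta).
\]
Finally, $\delta\to0$ as $\kappa\to0$, and $\delta>0$ by Theorem~\ref{thm:main}, because
$\cS(vv^T)>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The conclusion of \cite{SRY}, that the winners' covariance identifies sensitive directions,
does not depend on the existence of a Hessian. On a symmetric quasi-convex landscape without
ties, Theorems~\ref{thm:easy} and \ref{thm:main} show that the variance loss $\delta$ of a
direction and its sensitivity $p$ satisfy
\[
\delta\le8p\log(e\lambda/p)\qquad\text{and}\qquad p\le C\Lambda(\lambda^2\delta)
\]
in every dimension. The second bound extends to any subspace, with $\delta$ the total variance
that it loses.

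The analysis concerns a fixed sampling distribution, and it makes no claim about the
convergence of an adaptive strategy. Sensitivity is measured on the scale of the mutations.
Without symmetry, the upper bound uses $\cC^\circ$ or $\cC^{(2)}$ in place of $\cC$. We have
not determined whether the exponent in Corollary~\ref{crl:two}, or the dimension and sample
size in Theorem~\ref{thm:learn}, are optimal.

\end{document}
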